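# The maximum common edge subgraph problem: Optimal size–gap trade-offs for symmetric processors graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Common Edge Subgraph Problem (MCES), a task graph $G$ is mapped onto a processors graph $H$, both with $n$ vertices, so as to preserve as many edges as possible. We fix $H$ and ask for the smallest integrality gap attainable by a formulation of a given size. Let $\delta_t(H)$ be the largest ratio of edges to vertices in a subgraph of $H$ with at most $t$ vertices. Suppose that $H$ is vertex- and edge-transitive of degree $d\le 2^{\sqrt{\log n}/100}$, and that $n$ is large. We prove that, for every $t\ge 6$, the best gap at size $n^t$ is $\Theta(d/\delta_t(H))$. The constants are absolute, and the answer is the same for linear and semidefinite formulations. For the hypercube it is $\Theta(\log n/\log t)$ for all $6\le t\le n$. The lower bound is unconditional, uses only unweighted connected task graphs, and holds for every regular processors graph in this degree range.

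*Keywords:* Maximum common subgraph problem; Mapping problem; Polyhedral combinatorics; Extended formulations; Integrality gap

## 1. Introduction

A parallel program can be described by a graph whose edges join the tasks that exchange messages. A parallel machine can be described by a graph whose edges join directly connected processors. Bokhari [2] asked how to place the first graph on the second.

**Maximum Common Edge Subgraph Problem (MCES) with processors graph $H$:**

*Given:* a connected graph $G$ with $|V_G|=|V_H|=n$.

*Find:* a bijection from $V_G$ to $V_H$ that takes the largest possible number of edges of $G$ to edges of $H$.

We denote this number by $\mathrm{opt}(G,H)$.

Bahiense, Manić, Piva and de Souza [1] gave an integer programming model for the MCES, found several classes of facets, and used them in a branch&cut algorithm. They observed that highly symmetric instances were among the hardest, and proposed a search for further facets as a way forward.

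In this application the machine is fixed and the program varies. One is therefore free to design inequalities and auxiliary variables for one particular $H$. This raises the question studied here: given the machine and a budget on the size of the relaxation, how good can the relaxation be?

We answer it, up to an absolute constant factor, for vertex- and edge-transitive graphs of degree $d\le 2^{\sqrt{\log n}/100}$ and large order $n$. For every $t\ge6$, the best gap at size $n^t$ is

$$\Theta\big(d/\delta_t(H)\big).$$

A linear program that enumerates placements on $t/3$ processors attains this gap. No linear or semidefinite program of size $n^t$ improves on it by more than a constant factor. The result covers all sizes from polynomial to exponential, and it applies to hypercubes and to tori of every dimension. The lower bound needs no symmetry. In the same degree range, it shows that formulations of any fixed polynomial size have gap $\Omega(d)$ on every $d$-regular processors graph.

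Section 2 reviews earlier work and states the three results that we import. Section 3 presents the linear formulation, and Section 4 proves the lower bound. Section 5 combines the two and treats particular architectures.

*Basic definitions and notations.* Logarithms are to base 2, and $t$ is an integer. The processors graph has at least one edge, and $\Delta$ is its maximum degree. For a graph $F$ and a vertex set $U$, let $E_F(U)$ be the set of edges of $F$ inside $U$, and put

$$\delta_t(F)=\max\{|E_F(U)|/|U| : 1\le |U|\le t\}.$$

The tasks are $1,\dots,n$. Consider a partial injection from tasks to processors, with $y_{iu}=1$ if task $i$ is placed on $u$ and $y_{iu}=0$ otherwise. For each pair $ij$ of tasks and each edge $uv$ of $H$, let $c_{ijuv}\in\{0,1\}$ be allowed to equal 1 only if $\{i,j\}$ is placed on $\{u,v\}$. Let $P(H)$ be the convex hull of all these points $(c,y)$. It is the monotone polytope of [1] for the complete task graph. The maximum over $P(H)$ of

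$$z_G=\sum_{ij\in E_G}\sum_{uv\in E_H}c_{ijuv}$$

is $\mathrm{opt}(G,H)$.

A *linear formulation of size $s$* is a set $X\supseteq P(H)$ that is a projection of a polyhedron described by equations and $s$ inequalities. A *semidefinite formulation of size $s$* is a set $X\supseteq P(H)$ that is a projection of the solution set of equations and one linear matrix inequality of order $s$. Linear formulations are a special case. The set $X$ may depend on $H$ in any way, while $G$ enters through the objective. The *gap* of $X$ is

$$\max_G\ \frac{\sup_X z_G}{\mathrm{opt}(G,H)},$$

taken over connected task graphs. We write $\mathrm{gap}_{LP}(H,s)$ and $\mathrm{gap}_{SDP}(H,s)$ for the infima of the gaps over formulations of size at most $s$.

## 2. Previous polyhedral studies

The polyhedral study of the MCES began with Marenco [12] and continued in [1]. When both graphs are arbitrary, Makarychev, Manokaran and Sviridenko [11] obtained an $O(\sqrt n)$-approximation from a linear relaxation, and hardness of approximation within $2^{\log^{1-\varepsilon}n}$. Their reduction constructs $H$ as well as $G$, so it gives no information about a prescribed machine. We borrow from it the idea of joining clouds of vertices by random bipartite graphs.

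Lower bounds for all approximate formulations of constraint satisfaction problems were proved by Chan, Lee, Raghavendra and Steurer [6] for linear programs, and by Lee, Raghavendra and Steurer [10] for semidefinite programs. Kothari and Lin [9] recently made the semidefinite bounds nearly exponential.

The closest work is that of Pelleriti and Pokutta [14]. They test a slack matrix against a noise kernel truncated at degree $D$. This gives size $\exp(\Omega(D))$ when the instances and the solutions are both encoded by $2D$-wise uniform strings. Brown-Cohen and Raghavendra [5] had earlier used planted distributions to bound the size of linear programs.

Our test is also a truncated planted distribution, with two differences. Exact bounded independence is replaced by an operator bound that follows from the sparsity of small subgraphs of $H$ (Lemma 5). A random restriction then sharpens the factorization of [9] enough to give size $n^{\Omega(t)}$ (Lemma 6), which is what matches the upper bound. We know of no earlier lower bound for all formulations that grows with the degree of a prescribed processors graph.

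We use three known results. The norm $\|\cdot\|$ is the operator norm. For a random matrix $W$ we write $\|W\|_p=(\mathbb E\|W\|_F^p)^{1/p}$, where $\|\cdot\|_F$ is the Frobenius norm.

**Fact A** (factorization [4,8,16], rescaled as in [7, Corollary 6.8]). *Let $X$ be a semidefinite formulation of size $s$. Take finitely many points $p_x\in P(H)$ and finitely many affine functions $\sigma_\omega$ that are nonnegative on $X$ and at most 1 at these points. Then there are positive semidefinite matrices $A(x)$ and $Q(\omega)$ of order $r=s+1$ such that*

$$\sigma_\omega(p_x)=\mathrm{tr}(A(x)Q(\omega)),\qquad \|A(x)\|\le r,\qquad \|Q(\omega)\|\le1.$$

For a function $Q$ on $\{\pm1\}^M$, let $T_\rho Q(\eta)$ be the expectation of $Q$ after each bit of $\eta$ is flipped independently with probability $(1-\rho)/2$.

**Fact B** (Kothari and Lin [9, Lemma 3.3]). *There is an absolute constant $C_1$ with the following property. Let $Q$ map $\{\pm1\}^M$ to positive semidefinite matrices of order $r$ and norm at most 1. Let $0<\rho<1$, and let $D\ge2$ be an integer. Then $T_\rho Q=BB^{\mathsf T}$ for a matrix-valued function $B$ with $r$ rows whose Fourier coefficients satisfy*

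$$\sum_{\alpha\subseteq[M]}|\alpha|^D\,\|\widehat B(\alpha)\|_F^2\le r\left(\frac{C_1D\log^2D}{\ln(1/\rho)}\right)^D .$$

A function $\phi$ of independent random variables has an orthogonal decomposition $\phi=\sum_S\phi^{=S}$. Here $\phi^{=S}$ depends only on the variables in $S$ and has mean zero in each of them. Let $\phi^{\le D}$ be the sum of the terms with $|S|\le D$. We say that $\phi$ has *degree* at most $D$ if $\phi=\phi^{\le D}$.

**Fact C** (Bourgain [3]; see [13, Theorem 10.39]). *There is an absolute constant $C_2\ge1$ such that $\|\phi^{\le D}\|_8\le C_2^D\|\phi\|_8$ for every real function $\phi$ of independent identically distributed variables with finite range.*

Fact C also holds for matrix-valued functions. To see this, apply it to the combination of the entries with independent standard Gaussian coefficients, and average the eighth powers.

## 3. A new linear programming formulation

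We first note that $\delta_t$ changes slowly with $t$.

**Lemma 1.** *If $2\le t\le T$, then $\delta_T(F)\le (2T/t)\,\delta_t(F)$ for every graph $F$.*

**Proof.** Let $t<|U|\le T$. A random $t$-subset of $U$ spans on average $|E_F(U)|\,t(t-1)/(|U|(|U|-1))$ edges. Hence

$$\delta_t(F)\ge \frac{|E_F(U)|}{|U|}\cdot\frac{t-1}{|U|-1}\ge\frac{|E_F(U)|}{|U|}\cdot\frac t{2T}.\qquad\square$$

For $t\ge2$, assign weights $\zeta_U\ge0$ to the nonempty sets of at most $t$ processors, so that the sets containing any one processor have total weight at most 1. Let $\kappa=\kappa_t(H)$ be the least number for which such weights can give total weight at least $1/\kappa$ to the sets containing each edge of $H$. Weight $1/\Delta$ on every edge shows that $\kappa_t(H)\le\Delta$. Fractional covers of this kind are familiar from approximation schemes on sparse graphs; see [15].

A *configuration* is an injection $\varphi$ from a nonempty set of at most $t$ processors to the tasks. Our model has one variable $\xi_\varphi$ for each configuration, and it leaves $y$ unconstrained:

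$$\sum_{\varphi:\ u\in\mathrm{dom}\,\varphi}\xi_\varphi\le1,\qquad\forall u\in V_H, \tag{1}$$

$$\sum_{\varphi:\ i\in\mathrm{im}\,\varphi}\xi_\varphi\le1,\qquad\forall i\in\{1,\dots,n\}, \tag{2}$$

$$0\le c_{ijuv}\le\kappa\sum_{\varphi:\ \{\varphi(u),\varphi(v)\}=\{i,j\}}\xi_\varphi,\qquad\forall ij,\ \forall uv\in E_H, \tag{3}$$

$$\xi_\varphi\ge0,\qquad\forall\varphi. \tag{4}$$

**Theorem 1.** *For every $H$ and $t\ge2$, the system (1)–(4) is a linear formulation of size at most $n^{3t}$ and gap at most $16\kappa_t(H)$.*

**Proof.** There are at most $n^{2t}$ configurations, which gives the size bound.

Given an integer point of $P(H)$, extend its placement to a bijection $\pi$ from processors to tasks. Put $\xi_{\pi|_U}=\zeta_U$ for optimal weights $\zeta$, and set all other $\xi_\varphi$ to zero. Then (1)–(4) hold, so the projection contains $P(H)$.

For the gap we use standard rounding with alterations. Take any feasible $(c,\xi)$, and select each configuration independently with probability $\xi_\varphi/8$. Place $\varphi(u)$ on $u$ whenever $\varphi$ is selected and no other selected configuration uses $u$ or $\varphi(u)$. The result is a partial injection.

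Let $uv\in E_H$ and $\varphi(u)\varphi(v)\in E_G$. By (1), (2) and the union bound, both $u$ and $v$ are filled by $\varphi$ with probability at least $(\xi_\varphi/8)(1-4/8)$. For fixed $uv$ these events are disjoint. By (3), the expected number of preserved edges is at least $z_G(c)/(16\kappa)$. $\square$

**Lemma 2.** *Let $H$ be vertex-transitive, and let $F_1,\dots,F_h$ be the spanning subgraphs formed by its edge orbits. Then, for $t\ge2$,*

$$\kappa_t(H)\le h\,\max_i\frac{|E_{F_i}|}{n\,\delta_t(F_i)}.$$

**Proof.** Let $U$ attain $\delta_t(F_i)$. Spread total weight $n/|U|$ uniformly over the images of $U$ under the automorphisms of $H$. Every processor receives weight 1, and every edge of $F_i$ receives weight $n\delta_t(F_i)/|E_{F_i}|$. Now average the $h$ weightings. $\square$

## 4. A lower bound for all formulations

This section is devoted to the following theorem.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $H$ have $n\ge n_0$ vertices and maximum degree $\Delta\le2^{\sqrt{\log n}/100}$. Let $F$ be a spanning subgraph of $H$ with at least one edge. Then, for every $t\ge2$,*

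$$\mathrm{gap}_{SDP}(H,n^t)\ \ge\ 10^{-11}\,\frac{|E_F|}{n\,\delta_t(F)} .$$

The idea is to give each processor a list of candidate tasks, and to join the lists of adjacent processors by random edges. The edge probability is low enough that no placement is good. It is high enough that a planted placement is hard to see on small sets of processors.

Put $T=40000\,t$. By Lemma 1, $\delta_T(F)\le80000\,\delta_t(F)$. If $T>n$, then $|E_F|/n\le\delta_T(F)$, so the claimed bound is below 1 and holds trivially. We therefore assume $T\le n$. All estimates below are for $n$ larger than an absolute constant.

*Sparsifying the processors graph.* We first reduce $\delta_T$ to $O(\log 2\Delta)$, losing only a constant factor in the ratio of the theorem.

**Lemma 3.** *There are a spanning subgraph $J$ of $F$ and an even integer $k$, with $2\le k\le6\lceil\log2\Delta\rceil$, such that*

$$\delta_T(J)\le k\qquad\text{and}\qquad\frac{|E_J|}{k}\ge\frac{|E_F|}{12\,\delta_T(F)}.$$

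**Proof.** Write $\ell=\lceil\log2\Delta\rceil$ and $\delta=\delta_T(F)\ge1/2$. If $\delta\le\ell$, take $J=F$ and $k=2\lceil\delta\rceil\le4\delta$.

Otherwise put $k=6\ell$, and keep each edge independently with probability $\ell/\delta$. Call $U$ *overfull* if it is connected in $F$, has at most $T$ vertices, and spans more than $k|U|$ kept edges. Let $J$ consist of the kept edges that lie inside no overfull set. Splitting a set into its components in $F$ shows that $\delta_T(J)\le k$.

Condition on an edge $e$ being kept. A given set of $j\le T$ vertices containing $e$ is then overfull with probability at most

$$\frac{(\ell j)^{kj}}{(kj)!}\le2^{-kj}\le(2\Delta)^{-6j}.$$

At most $\Delta^{2j}$ connected sets of size $j$ contain a given vertex. Summing over $j$, the edge $e$ belongs to $J$ with conditional probability at least $1/2$. Thus $\mathbb E|E_J|\ge\ell|E_F|/(2\delta)$, and some outcome has the required size. $\square$

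Fix $J$ and $k$, and put

$$m=|E_J|,\quad N=\lceil n^{2/5}\rceil,\quad b=\Big\lfloor\frac{\log n}{100k}\Big\rfloor,\quad q=4^{-b},\quad D=\frac{kT}2 .$$

The degree assumption gives $k\le\sqrt{\log n}/10$. Consequently,

$$b\ge\frac{\log n}{200k}\ge\frac{\sqrt{\log n}}{20},\qquad\Delta\le2^{b/2},\qquad(8\Delta^2/q)^k\le2^{4bk}\le N^{1/10}. \tag{5}$$

For $S\subseteq E_J$, let $v(S)$ be the number of vertices covered by $S$. Then

$$|S|\le k\,v(S)\qquad\text{whenever }|S|\le2D. \tag{6}$$

Indeed, this follows from Lemma 3 if $v(S)\le T$, and from $2D=kT$ otherwise.

*Instances and solutions.* Orient the edges of $J$ arbitrarily. A *cell* is a triple $(uv,\alpha,\beta)$ with $uv\in E_J$ and $\alpha,\beta\in[N]$. The $N^2$ cells of an edge form its *block*. A labelling $x\in[N]^{V_H}$ points to one cell $x(e)=(uv,x_u,x_v)$ in the block of each edge $e=uv$. Expectations over $x$ are uniform.

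Fix a Hamiltonian path on the tasks. Given a map $f$ from $V_H\times[N]$ to the tasks, associate the pair $\{f(u,\alpha),f(v,\beta)\}$ with the cell $(uv,\alpha,\beta)$. A cell is *private* if its pair consists of two distinct tasks, is not an edge of the path, and is not the pair of any other cell.

A processor $u$ is *alone* under $x$ if $f(u,x_u)\ne f(u',x_{u'})$ for all $u'\ne u$. An edge $e\in E_J$ is *counted* under $x$ if both its ends are alone and $x(e)$ is private. Let $w(x)$ be the number of counted edges.

Define the point $p_x\in P(H)$ as follows. Place $f(u,x_u)$ on $u$ for every processor $u$ that is alone. For each counted edge $e$, set to 1 the $c$-variable of $e$ and the pair of $x(e)$. Set all other variables to 0.

An instance is given by a string $\omega$ with $b$ bits in $\{\pm1\}$ for each cell. A cell is *full* in $\omega$ if all its bits are $+1$. The connected graph $G_\omega$ consists of the path and the pairs of the full private cells. Therefore

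$$z_{G_\omega}(p_x)=\#\{e\text{ counted under }x:\ x(e)\text{ is full in }\omega\}. \tag{7}$$

Call $\omega$ *good* if $\mathrm{opt}(G_\omega,H)\le1000kn$, and *bad* otherwise.

**Lemma 4.** *The map $f$ can be chosen so that $\mathbb E_x w(x)\ge m/8$. For every $f$, a uniformly random $\omega$ is bad with probability at most $n^{-n}$.*

**Proof.** Choose the values of $f$ independently and uniformly, and fix $x$ and $e$. Both ends of $e$ are alone with probability $(1-1/n)(1-2/n)^{n-2}$. This tends to $\exp(-2)>1/8$.

At most $2\Delta N$ other cells share an argument of $f$ with $x(e)$, and each has the same pair with probability $1/n$. Each of the remaining cells, at most $\Delta nN^2$ in number, has the same pair with probability at most $2/n^2$. The pair of $x(e)$ is a single task or a path edge with probability at most $3/n$. So $x(e)$ fails to be private with probability $O(\Delta N^2/n)=o(1)$. The first claim follows by averaging.

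Outside the path, pairs are edges of $G_\omega$ independently, each with probability at most $2^{-b}$. Put $j=800kn$. A fixed bijection preserves at least $j$ of these edges with probability at most

$$\frac{(\Delta n2^{-b}/2)^j}{j!}\le(\Delta2^{-b})^j\le2^{-bj/2}\le n^{-2n},$$

by (5). There are $n!$ bijections, and the path contributes fewer than $n$ further edges. $\square$

From now on $f$ is fixed as in Lemma 4.

*Planting a solution.* We generate a uniform $\omega$ in three steps.

1. Each cell $a$ is *marked* independently with probability $q$. Let $R_a\in\{0,1\}$ indicate this.
2. Let $\mathbf 1\in\{\pm1\}^b$ be the all-ones string. Put $\eta_a=\mathbf 1$ if $a$ is marked, and $\eta_a=Z_a$ otherwise. The variables $Z_a$ are independent of each other and of $R$, and their law is chosen to make $\eta_a$ uniform. This is possible because $q\le2^{-b}$.
3. The string $\omega$ is obtained from $\eta$ by flipping each bit independently with probability $(1-\rho)/2$, where $\rho=\exp(-1/b)$.

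A marked cell is full in $\omega$ with probability at least $(1-1/(2b))^b\ge1/2$.

Let $R_e$ be the vector of marks in the block of $e$, and let $|R_e|$ be the number of marked cells there. For a cell $a$ of this block, put

$$g_a(R_e)=\begin{cases}N^2R_a/|R_e|&\text{if }|R_e|>0,\\ 1&\text{if }|R_e|=0.\end{cases}$$

For every $R_e$, the average of $g_a(R_e)$ over the block is exactly 1. By symmetry, each $g_a$ is thus a probability density. Let $\mu_x$ be the distribution of $R$ with density $\prod_e g_{x(e)}(R_e)$. Under $\mu_x$, the cell $x(e)$ is marked with probability $1-(1-q)^{N^2}\ge4/5$.

The *block degree* of a function of $R$ is its degree in the independent variables $R_e$. For a real function $\phi$ of $R$, decompose with respect to these variables and define

$$(\Lambda\phi)(x)=\mathbb E_{\mu_x}\big[\phi^{\le2D}\big].$$

Unless $\mu_x$ is written, $R$ has its original distribution. The next lemma is the place where the structure of $H$ is used.

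**Lemma 5.** *For every $\phi$ we have $\|\Lambda\phi\|_2\le3^D\|\phi\|_2$.*

**Proof.** Consider one block, and put $h_a=g_a-1$. Since $|R_e|$ is binomial,

$$\mathbb E h_a^2\le N^2\,\mathbb E\big[1/|R_e|\,;\ |R_e|>0\big]\le2N^2\,\mathbb E\frac1{|R_e|+1}\le\frac2q .$$

The functions $h_a$ sum to zero. Their Gram matrix has constant diagonal and constant off-diagonal entries, so its largest eigenvalue is

$$\frac{N^2}{N^2-1}\,\mathbb Eh_a^2\le\frac4q.$$

Hence the map $\psi\mapsto(\mathbb E\,\psi h_a)_a$, from $L^2(R_e)$ to $\ell^2$ of the block, has squared norm at most $4/q$.

We have $\Lambda\phi=\sum_{|S|\le2D}u_S$, where $S$ ranges over subsets of $E_J$ and

$$u_S(x)=\mathbb E\Big[\phi^{=S}\prod_{e\in S}h_{x(e)}\Big].$$

Distinct labellings of the $v(S)$ covered vertices give distinct tuples $(x(e))_{e\in S}$. Taking tensor powers of the one-block bound therefore gives

$$\|u_S\|_2\le\lambda_S\|\phi^{=S}\|_2,\qquad\text{where }\ \lambda_S^2=N^{-v(S)}(4/q)^{|S|}. \tag{8}$$

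Write $S\sim S'$ if every one-edge component of either set shares a vertex with the other set. If this fails, say for the component $uv$ of $S$, then $u_{S'}$ does not depend on $(x_u,x_v)$, while $u_S$ has mean zero in this pair. So $\mathbb E_x u_Su_{S'}=0$ unless $S\sim S'$. By (8) and the arithmetic–geometric mean inequality,

$$\|\Lambda\phi\|_2^2\le\sum_{S\sim S'}\lambda_S\lambda_{S'}\|\phi^{=S}\|_2\|\phi^{=S'}\|_2\le\sum_S\|\phi^{=S}\|_2^2\sum_{S':\,S'\sim S}\lambda_{S'}^2 , \tag{9}$$

where all sets have at most $2D$ edges.

Let $I$ be a connected set of $j$ edges, with $1\le j\le2D$. By (5) and (6),

$$\lambda_I^2=(2\Delta^2)^{-j}N^{-v(I)}(8\Delta^2/q)^j\le(2\Delta^2)^{-j}N^{-0.9\,v(I)} .$$

At most $\Delta^{2j}$ such sets cover a given vertex, since each is traced by a closed walk of length $2j$. Thus the sum of $\lambda_I^2$ over the sets covering a given vertex is at most $N^{-1.8}$. It is at most $N^{-2.7}$ if we also require $v(I)\ge3$.

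If $S'\sim S$, each component of $S'$ has at least three vertices or meets one of the at most $4D$ vertices of $S$. Moreover, $\lambda_{S'}^2$ is multiplicative over components. Taking the product over all components $I$ of these two kinds, we obtain

$$\sum_{S':\,S'\sim S}\lambda_{S'}^2\le\prod_I(1+\lambda_I^2)\le\exp\big(nN^{-2.7}+4DN^{-1.8}\big)\le9^D,$$

because $N^{2.7}\ge n^{1.08}$. Substituting in (9) completes the proof. $\square$

*Approximating the factors.* We next show that, as a function of the marks, any factor of small order is very close to a positive semidefinite function of low degree.

**Lemma 6.** *Let $Q(\omega)$ be positive semidefinite of order $r$, with $\|Q(\omega)\|\le1$ for all $\omega$. Put $\bar Q(R)=\mathbb E[Q(\omega)\mid R]$. There is a function $\tilde Q(R)$ of block degree at most $2D$, with positive semidefinite values, such that*

$$\|\bar Q-\tilde Q\|_2\le r\,2^{-bD/15}.$$

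**Proof.** Take $B$ from Fact B, and put $W(R,Z)=B(\eta)$. Then $\bar Q=\mathbb E_Z\,WW^{\mathsf T}$, and $\|W\|_F^2\le r$ everywhere. For each fixed $Z$, let $\tilde W$ be the part of $W$ of degree at most $D$ in the individual marks $R_a$. Put

$$\tilde Q=\mathbb E_Z\,\tilde W\tilde W^{\mathsf T}.$$

This function has positive semidefinite values and block degree at most $2D$.

We first bound $Y=W-\tilde W$ in $L^2$. Let $L_a$ be the identity minus the expectation over $R_a$. For a real function $\psi$ on $\{\pm1\}^b$,

$$\mathbb E\big(L_a\psi(\eta_a)\big)^2=q(1-q)\,\mathbb E\big(\psi(\mathbf 1)-\psi(Z_a)\big)^2=q\,\mathbb E\big(\psi(\mathbf 1)-\psi(\eta_a)\big)^2\le2^{-b}\,\mathrm{Var}\,\psi . \tag{10}$$

The last step uses $q=4^{-b}$ and $(\psi(\mathbf 1)-\mathbb E\psi)^2\le(2^b-1)\mathrm{Var}\,\psi$. The latter follows by applying Cauchy–Schwarz to the Fourier expansion of $\psi$.

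Let $\mathcal T$ be a set of $D$ cells. Tensoring (10) gives

$$\Big\|\prod_{a\in\mathcal T}L_a\,W\Big\|_2^2\le2^{-bD}\sum_\alpha\|\widehat B(\alpha)\|_F^2,$$

where the sum is over the sets $\alpha$ of bits that meet every cell of $\mathcal T$. Now sum over $\mathcal T$. On the left, every orthogonal component of $Y$ is counted at least once. On the right, each $\alpha$ is counted at most $|\alpha|^D/D!$ times. By Fact B,

$$\|Y\|_2^2\le r\big(3C_1\,b\,2^{-b}\log^2D\big)^D\le r\,2^{-bD/2}.$$

The last inequality holds because $D\le n^2$ and $b\ge\sqrt{\log n}/20$.

Fact C, applied for each $Z$, gives $\|\tilde W\|_8\le C_2^D\sqrt r$. Hence $\|Y\|_8\le2C_2^D\sqrt r$, and by Hölder's inequality

$$\|Y\|_4\le\|Y\|_2^{1/3}\|Y\|_8^{2/3}\le2C_2^D\sqrt r\;2^{-bD/12}.$$

Finally, $WW^{\mathsf T}-\tilde W\tilde W^{\mathsf T}=YW^{\mathsf T}+\tilde WY^{\mathsf T}$. Therefore

$$\|\bar Q-\tilde Q\|_2\le\|Y\|_4\big(\|W\|_4+\|\tilde W\|_4\big)\le4r\,C_2^{2D}\,2^{-bD/12}\le r\,2^{-bD/15}.\qquad\square$$

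**Proof of Theorem 2.** Let $X$ be a semidefinite formulation of size $s\le n^t$. We show that its gap exceeds $m/(48000kn)$. This suffices, since by Lemmas 3 and 1

$$\frac m{48000kn}\ge\frac{|E_F|}{576000\,n\,\delta_T(F)}\ge10^{-11}\frac{|E_F|}{n\,\delta_t(F)}.$$

Suppose that the gap is at most $m/(48000kn)$, and put $\theta=m/48$. Every gap is at least 1, so $\theta\ge1$. For each good $\omega$, the function $\sigma_\omega=1-z_{G_\omega}/\theta$ is nonnegative on $X$. Apply Fact A to these functions and the points $p_x$, and set $Q(\omega)=0$ for bad $\omega$. With $r=s+1$ we obtain, for all $x$ and $\omega$,

$$\mathrm{tr}(A(x)Q(\omega))=\sigma_\omega(p_x)-\sigma_\omega(p_x)\,\mathbb 1[\omega\text{ bad}]. \tag{11}$$

Let $\Lambda$ act on matrices entrywise, and consider

$$\tau=\mathbb E_x\,\mathrm{tr}\big(A(x)\,(\Lambda\bar Q)(x)\big).$$

We estimate $\tau$ in two ways.

First we use (11). For fixed $x$, equation (7) shows that $\mathbb E[\sigma_\omega(p_x)\mid R]$ has block degree at most 1, so truncation does not change it. Under $\mu_x$, followed by steps 2 and 3, each cell $x(e)$ is full with probability at least $\frac45\cdot\frac12$. By Lemma 4, the first term of (11) contributes to $\tau$ at most

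$$1-\frac{2\,\mathbb E_xw(x)}{5\theta}\le1-\frac{12}5=-\frac75 .$$

By (7), the second term of (11) is a linear combination of at most $n^2$ functions of $\omega$: one from the constant term and one for each private cell. These functions do not depend on $x$, take values in $\{0,1\}$, and vanish at good $\omega$. Their coefficients depend on $x$ but have absolute value at most 1. By Lemmas 4 and 5, the second term contributes at most $n^2\,3^D\,n^{-n/2}$ in absolute value. This is $o(1)$, since $D\le kn/2=O(n\sqrt{\log n})$. We conclude that

$$\tau\le-1. \tag{12}$$

Next we use Lemma 6. Since $\tilde Q$ has block degree at most $2D$, the matrix $(\Lambda\tilde Q)(x)=\mathbb E_{\mu_x}\tilde Q$ is positive semidefinite. It therefore makes a nonnegative contribution to $\tau$. Also $\|A(x)\|_F\le r^{3/2}$. Cauchy–Schwarz and Lemma 5 give

$$\tau\ge-r^{3/2}\,\|\Lambda(\bar Q-\tilde Q)\|_2\ge-r^{5/2}\,3^D\,2^{-bD/15}\ge-r^{5/2}\,2^{-bD/20}. \tag{13}$$

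By (5), $bD\ge T\log n/400$. Hence (12) and (13) imply

$$s+1=r\ge2^{bD/50}\ge n^{T/20000}=n^{2t},$$

which contradicts $s\le n^t$. $\square$

## 5. Results for particular architectures

We can now put the two bounds together.

**Theorem 3.** *Let $H$ be vertex-transitive, with $n\ge n_0$ vertices and degree $d\le2^{\sqrt{\log n}/100}$. Let $F_1,\dots,F_h$ be the spanning subgraphs formed by its edge orbits. For $t\ge6$, put $\gamma=\max_i|E_{F_i}|/(n\delta_t(F_i))$. Then*

$$10^{-11}\gamma\le\mathrm{gap}_{SDP}(H,n^t)\le\mathrm{gap}_{LP}(H,n^t)\le128\,h\gamma .$$

*In particular, if $H$ is also edge-transitive, then both gaps are $\Theta(d/\delta_t(H))$, with absolute constants.*

**Proof.** The lower bound is Theorem 2, applied to each $F_i$. For the upper bound, apply Theorem 1 and Lemma 2 with $t'=\lfloor t/3\rfloor$. Since $2\le t'$ and $t\le4t'$, Lemma 1 gives $\delta_t(F_i)\le8\delta_{t'}(F_i)$. If $h=1$, then $\gamma=d/(2\delta_t(H))$. $\square$

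*Hypercubes and tori.* By a $j$-dimensional torus we mean the $j$-th Cartesian power of a cycle or of a single edge. The latter is the hypercube.

**Corollary 1.** *If $H$ is a $j$-dimensional torus with sufficiently many vertices and $t\ge6$, then the best linear and semidefinite gaps at size $n^t$ are $\Theta(\max\{1,\,j/\log t\})$.*

**Proof.** The graph is vertex- and edge-transitive, and $j\le d\le2j\le2\log n$. It remains to show that $\delta_t(H)=\Theta(\min\{j,\log t\})$.

A subcube gives $\delta_t(H)\ge\frac12\min\{j,\lfloor\log t\rfloor\}$, and clearly $\delta_t(H)\le j$. For the logarithmic upper bound, take a uniformly random point of a set $U$. An axis-parallel line with $\ell\ge2$ points of $U$ contains at most $\ell$ edges inside $U$. It contributes $\ell\log\ell/|U|$ to the entropy of the corresponding coordinate given the others. By the chain rule, these conditional entropies sum to at most $\log|U|$. So $|E_H(U)|\le|U|\log|U|$. $\square$

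For the hypercube, this means that a sufficiently large constant gap $\alpha$ needs size $\exp(n^{\Theta(1/\alpha)})$, and that this size suffices.

*Regular processors graphs.* Polynomial-size formulations can be treated without any symmetry.

**Corollary 2.** *Let $H$ be $d$-regular, with $n\ge n_0$ and $d\le2^{\sqrt{\log n}/100}$, and let $t\ge6$. The best linear and semidefinite gaps at size $n^t$ are at least $10^{-11}d/t$ and at most $16d$. If $H$ has girth greater than $t$, they are $\Theta(d)$ with absolute constants.*

**Proof.** Apply Theorem 2 with $F=H$. We always have $\delta_t(H)\le t/2$, and $\delta_t(H)<1$ under the girth assumption. The upper bound is Theorem 1 with $\kappa_2(H)\le d$. $\square$

*Local inequalities.* An inequality valid for the polytope of [1] for some task graph $G$ is also valid for $P(H)$, with zero coefficients on the additional variables. Theorem 2 therefore limits what whole classes of cutting planes can achieve.

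**Corollary 3.** *Let $H$ satisfy the assumptions of Theorem 2, and let $t\ge2$. Add to the linear relaxation of the model in [1] all valid inequalities whose variables involve at most $t$ processors. The resulting gap is $\Omega(|E_H|/(n\delta_t(H)))$.*

**Proof.** Fix a set $U$ of at most $t$ processors, and project $P(H)$ on the variables that involve only $U$. There are at most $(n+1)^t$ partial placements $\varphi$ on $U$. Let $y^\varphi$ be the incidence vector of $\varphi$, and let $c^\varphi$ be the largest vector $c$ that it allows. The projection is described by

$$y=\sum_\varphi\xi_\varphi y^\varphi,\qquad0\le c\le\sum_\varphi\xi_\varphi c^\varphi,\qquad\sum_\varphi\xi_\varphi=1,\qquad\xi\ge0 .$$

Impose these systems for all $U$, together with the constraints of [1] for the complete task graph. This is a formulation of size $n^{O(t)}$, and it implies every inequality in the statement. Theorem 2 and Lemma 1 now apply. $\square$

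The inequalities in Theorems 5 and 7 of [1] involve at most $2\Delta$ processors. On the hypercube they leave a gap of $\Omega(\log n/\log\log n)$, even together with every other inequality supported on that many processors.

## 6. Concluding remarks

For vertex- and edge-transitive processors graphs of degree at most $2^{\sqrt{\log n}/100}$, the densities of small subgraphs determine the best gap at every size $n^t$ with $t\ge6$, up to a constant factor. Further facets, auxiliary variables and semidefinite constraints can improve on the model (1)–(4) only by a constant factor, as long as the size stays the same.

These results are asymptotic, and we have not optimized the constants. In particular, they give no nontrivial lower bound for grids with four or eight neighbors per node, where the gap is already bounded. They concern formulations of $P(H)$, and make no claim about arbitrary algorithms.

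Two questions remain. The first is whether the same trade-off holds for larger degrees. The second is to find the right parameter for processors graphs without symmetry, where the bounds of Theorems 1 and 2 can differ.
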